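# Normal Scores for Rare-Variant Similarity Tests: Exact Validity of Gaussian P-values and a Chernoff–Savage Theorem

Claude

*Autonomous unpublished manuscript*

**Summary.** Similarity tests for sequencing data refer a quadratic form to a chi-square mixture. They do so at very small significance levels, and for variants with so few carriers that no central limit theorem applies. Wei and Lu (2015) replaced phenotypes by normal quantiles and observed better size and power than SKAT in simulations. We construct a normal-score test for which both advantages can be proved. First, we give deterministic, asymptotically normal scores under which the Gaussian p-value of every two-sided convex test is exactly valid. This holds for every sample size, genotype matrix and multivariate phenotype distribution, and at every level up to 1/2. Second, for a quantitative phenotype in the random-effects model, the test is asymptotically at least as efficient as SKAT, and strictly more efficient unless the errors are normal. Very rare variants put this comparison outside the Chernoff–Savage theorem, and we prove the sharp second-order inequality that it requires.

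## 1. Introduction

Most variants found in a sequencing study are carried by a handful of subjects, so they are tested in sets. Burden tests use a linear statistic. SKAT (Wu et al., 2011) uses a quadratic statistic, and SKAT-O (Lee et al., 2012) combines the two. A typical gene-level threshold is $2.5\times10^{-6}$. Permutation is expensive at such levels, and p-values are usually computed as if the phenotype were Gaussian.

The generalized similarity U test (GSU) of Wei and Lu (2015) was designed to remove this dependence on the phenotype distribution. It converts each phenotype to normal quantiles, builds phenotype and genetic similarities, and deletes their diagonals. Its authors sought a test with analytic p-values that is valid for phenotypes of any type and gives up no power to SKAT. Their theorems describe limits for fixed kernels and fixed allele frequencies, and the two desired properties were supported by simulation. Wei and Lu (2017) later observed some inflation at stringent levels. Rank normalization is now routine in genetics, although its merits are debated (Beasley et al., 2009; McCaw et al., 2020).

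The available theory does not supply either property for rare variants. Moderate deviation theorems for permutation statistics (Fang and Koike, 2023; Liu et al., 2026) require each subject to have little influence and cover a limited range of levels. Comparison and concentration inequalities avoid such conditions, but they lose a constant factor in the probability (Pinelis, 1994) or in the scale (van Handel, 2025; Zou et al., 2026). Fogarty (2026) obtains constant one on convex sets when both laws are Gaussian. The random normal scores of Bell and Doksum (1965) are exactly Gaussian, but the resulting decision depends on an auxiliary sample.

On the side of power, Chernoff and Savage (1958) showed that normal scores are never less efficient than raw data against location shifts. Their theorem governs the off-diagonal part of SKAT. Very rare variants also produce a diagonal part, which detects added variance. For scale alternatives, the Chernoff–Savage property is known to fail (Klotz, 1962; Hallin and Paindaveine, 2008).

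This paper establishes three results:

1. A modification of the normal quantiles makes Gaussian p-values valid, with no error term and no multiplicative constant, for all two-sided convex tests at once. For one phenotype the cost in variance is $O(n^{-1/3}\log n)$.
2. The Chernoff–Savage property holds for added variance, with no symmetry assumption.
3. The resulting test is therefore at least as efficient as SKAT. Moreover, once normal scores are used, deleting the diagonal never improves efficiency.

## 2. Normal-Score Similarity Tests

### 2.1 Similarity statistic

Consider $n$ subjects with phenotypes $Y_1,\dots,Y_n$, each having $L$ components of any type. We condition on the genotypes throughout. The null hypothesis is that the $Y_i$ are exchangeable.

Let $K\neq0$ be a centered genetic similarity matrix, so that $K$ is positive semidefinite and $K\mathbf 1=0$. Examples are the centered linear and weighted IBS similarities, which have rank at most $2M$ for $M$ variants. Given scores $s_1,\dots,s_n\in\mathbb R^L$, we assign $s_{\pi(i)}$ to subject $i$ and write $s_\pi$ for the resulting $n\times L$ matrix. The test statistic is

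$$Q=\sum_{i,j}K_{ij}\langle s_{\pi(i)},s_{\pi(j)}\rangle .$$

Let $Z$ be an $n\times L$ matrix of independent standard normal variables. The Gaussian p-value refers $Q$ to the law of $\operatorname{tr}(Z^TKZ)$. This is a sum of independent $\chi^2_L$ variables weighted by the eigenvalues of $K$.

More generally, call $C\subset\mathbb R^{n\times L}$ an *acceptance region* if it is convex, satisfies $C=-C$, and is unchanged when the same vector is added to every row. It may depend on the genotypes in any way. Two-sided burden tests, SKAT, SKAT-O and variable-threshold tests all have such regions. So does any scan that rejects when one of these tests rejects for some gene.

### 2.2 Phenotype scores

For $L=1$, let $\pi(i)$ be the rank of $Y_i$, with ties broken at random. We use

$$s_i=\frac{1}{1+c\,n^{-1/3}\log n}\;\Phi^{-1}\!\left(\frac{i-\tfrac12+k}{n+2k}\right),\qquad k=n^{2/3},\tag{1}$$

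where $c$ is an absolute constant. Setting $k=c=0$ gives the quantiles of Wei and Lu. The offset acts like $k$ extra subjects at each end of the sample.

For $L\geq2$, we choose $\pi$ uniformly among the permutations minimizing $\sum_i d(Y_i,s_{\pi(i)})$, for any cost $d$. Squared distance gives optimal-transport ranks (Chernozhukov et al., 2017). In either case, relabelling the subjects relabels $\pi$ in the same way. Hence $\pi$ is a uniform permutation under the null hypothesis.

### 2.3 Hypothesis testing

The matrix $s_\pi$ takes finitely many values, and a test may depend on only one of its rows. Nevertheless, the Gaussian law bounds its rejection probability. The proof is in Appendix A.

**Theorem 1.** *For every $L\ge1$ and $n\ge2$ there are deterministic scores $s_1,\dots,s_n\in\mathbb R^L$ such that, for uniform $\pi$,*

$$P(s_\pi\notin C)\le P(Z\notin C)\tag{2}$$

*for every acceptance region with $P(Z\notin C)\le1/2$. For fixed $L$, the empirical distribution of the scores converges to $N(0,I_L)$. Moreover:*

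*(a) For $L=1$, the scores (1) have this property, and $n^{-1}\sum s_i^2=1+O(n^{-1/3}\log n)$.*

*(b) For $L\ge2$, the scores satisfy $n^{-1}\sum|s_i|^2=L+O(n^{-1/(2L)}\log^{3/2}n)$.*

In particular, the Gaussian p-value of $Q$ satisfies $P(p\le\alpha)\le\alpha$ under the null hypothesis for all $\alpha\le1/2$. No condition is placed on allele counts, linkage disequilibrium, weights, the number of variants or the phenotype distribution. The scores do not depend on the test or the level.

### 2.4 Power and efficiency

Take $L=1$ and the random-effects model from which SKAT is derived:

$$Y=\mu+\varepsilon,\qquad \mu\sim N(0,\tau K).\tag{3}$$

The errors $\varepsilon_i$ are independent of each other and of $\mu$, with density $f$ and distribution function $F$. We scale $K$ so that $\sum_{i,j}K_{ij}^2=1$ and put $D=\sum_iK_{ii}^2$. For example, suppose equally weighted variants have disjoint sets of $j$ carriers each, with $o(n)$ carriers in all. Then $D\to1/j$, so the diagonal cannot be neglected for very rare variants.

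Let $T=\Phi^{-1}\circ F$ and define

$$a=\{E\,T'(\varepsilon_1)\}^2,\qquad b=\tfrac12E\big[\{1+T(\varepsilon_1)^2\}\,T'(\varepsilon_1)^2\big].$$

These constants measure the response of the off-diagonal and diagonal parts of $Q$ to $\tau$. The Chernoff–Savage inequality states that $a\operatorname{Var}(\varepsilon_1)\ge1$, with equality only for normal errors. Its counterpart for $b$ is proved in Appendix B.

**Theorem 2.** *If $f$ is continuous and positive on $\mathbb R$, then for every real $x_0$,*

$$b^2\operatorname{Var}\{(\varepsilon_1-x_0)^2\}\ge2 .$$

*Equality holds if and only if $f$ is normal with mean $x_0$.*

The *efficacy* of a statistic $V$ is $\partial_\tau E_\tau V|_{\tau=0}$ divided by its null standard deviation. We compare $Q$ with the SKAT statistic $Y^TKY$. SKAT is granted its exact null critical value, although this requires knowing $f$. Call $f$ *regular* if it is positive, $f'$ is absolutely continuous, and $\int f'^2/f$ and $\int f''^2/f$ are finite. Normal, logistic, Student and Cauchy densities are regular. The following comparison is proved in Appendix C.

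**Theorem 3.** *Let $f$ be regular with mean zero, variance one and $v=\operatorname{Var}(\varepsilon_1^2)/2<\infty$. Let $Q$ use the scores (1), and put*

$$e_Q=\frac{a(1-D)+bD}{\sqrt2},\qquad e_{\rm SKAT}=\frac1{\sqrt{2(1-D+vD)}} .$$

*(a) For any sequence of designs with $\operatorname{tr}K=o(n^{1/2})$, the two efficacies are $e_Q+o(1)$ and $e_{\rm SKAT}$, and*

$$e_Q/e_{\rm SKAT}\ \ge\ a^{1-D}(b\sqrt v)^{D}\ \ge\ 1 .\tag{4}$$

*Unless $f$ is normal, the ratio exceeds one by an amount that is bounded away from zero over all designs.*

*(b) Suppose that $\|K\|_{\rm op}\to0$ and $\operatorname{tr}K=o(n^{1/3}/\log n)$. Fix $\tau>0$ and $0<\alpha\le1/2$. Then $Q$, with its Gaussian critical value, has power $\Phi\{\tau e_Q-\Phi^{-1}(1-\alpha)\}+o(1)$. SKAT has power $\Phi\{\tau e_{\rm SKAT}-\Phi^{-1}(1-\alpha)\}+o(1)$.*

*The formulas for $Q$ need no moment assumptions.*

Since $\operatorname{tr}K\le(\operatorname{rank}K)^{1/2}$, part (a) covers every set of $o(n)$ variants. The trace condition in part (b) holds for $o(n^{2/3}/\log^2n)$ variants.

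Wei and Lu attributed their gain in power to deleting the diagonal. Theorem 3 shows when deletion helps a cross-product statistic. Suppose $D>0$ stays away from one. For raw phenotypes, deletion gives efficacy $\sqrt{(1-D)/2}$. This exceeds $e_{\rm SKAT}$ exactly when $v>1+1/(1-D)$, which requires kurtosis above 5. For normal scores, deletion gives efficacy $a\sqrt{(1-D)/2}+o(1)$. Because $b\ge a/2$,

$$a(1-D)+bD\ \ge\ a(1-D/2)\ \ge\ a\sqrt{1-D}.$$

Thus the diagonal should be kept after normalization, whatever the error density.

### 2.5 Computation and implementation

For $L=1$ the method changes one preprocessing step, and the p-value can be computed by the method of Davies (1980). We have not optimized the constant in (1). For a given $n$, the following criterion gives an explicit divisor that does not involve the data.

Let $m$ be the vector of expected order statistics of $n$ standard normal variables, and write $\bar\Phi=1-\Phi$. For $r\in\mathbb R^n$ with average $\bar r$, put

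$$\Delta(r)=\max_{1\le j<n}\frac{\text{sum of the $j$ largest entries of }r-\bar r\mathbf 1}{\text{sum of the $j$ largest entries of }m}.$$

For a matrix, let $\Delta$ be the sum of these values over its columns.

**Proposition 1.** *Let $q$ be an $n\times L$ matrix. Let $W$ have independent standard normal entries conditioned to lie in $[-t,t]$. Suppose that $\delta>0$ and $P\{\min_\sigma\Delta(q-W_\sigma)>\delta\}\le\eta$, where $\sigma$ permutes rows. If $z_0>0$, $\epsilon>0$ and $x\ge1$ satisfy*

$$e^{-\epsilon z_0^2}+\frac{e^{-(x^2-1)z_0^2/2}}{xz_0^2}\le1-\eta,\tag{5}$$

*then $s=q/\{1+\epsilon+(x+1)\delta\}$ satisfies (2) for every acceptance region with $P(Z\notin C)\le2\bar\Phi(z_0)$.*

## 3. Examples

Three calculations show why the construction departs from GSU.

### 3.1 A doubleton and a binary phenotype

Take one variant with two heterozygous carriers, and a disease with prevalence 5%. Let $u$ be the standardized phenotype and $g$ the centered genotype. The centered GSU similarities are proportional to $uu^T$ and $gg^T$. As $n\to\infty$, the rescaled GSU statistic is $2u_1u_2+o_P(1)$, where subjects 1 and 2 are the carriers. Its reference law tends to that of $2Z_1Z_2$.

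Both carriers are cases with probability $1/400$. The reported p-value then tends to $P(Z_1Z_2>19)\approx5\times10^{-10}$.

### 3.2 A singleton and the usual normal quantiles

Use $q_i=\Phi^{-1}\{(i-1/2)/n\}$ in a two-sided burden test of one singleton. With probability $2/n$ the carrier has an extreme rank, and the Gaussian p-value is then $\{1+o(1)\}/n$. For rescaled scores $\rho q$ to be valid, we therefore need

$$1-\rho\ge\frac{\log2+o(1)}{2\log n}.$$

By (C2) and (C3) below, this rescaling drives the local power to zero when $\|K\|_{\rm op}\to0$ and $\operatorname{tr}K/\log n\to\infty$. The offset in (1) is what makes the cost polynomially small.

### 3.3 Normalizing each phenotype separately

Let the two phenotypes be $X$ and $\pm X$, where $X$ is standard normal and the sign is independent and fair. They are uncorrelated and each is normal. After separate normalization, the cross-product statistic for a singleton has limit $2\chi_1^2$, while its reference law is $\chi_2^2$. At the nominal level $2.5\times10^{-6}$, the limiting size is $3.3\times10^{-4}$. Multivariate phenotypes must therefore be scored jointly.

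## 4. Discussion

For a quantitative phenotype, Theorems 1 and 3 give a single rank test with both properties sought by Wei and Lu. Its chi-square mixture p-value is valid in finite samples for every design. In the random-effects model it is asymptotically no less efficient than a correctly calibrated SKAT.

The results have limits. We use the cross-product similarity of the scores, because validity rests on convexity. Ties are broken at random, which can cost considerable power for binary traits. The efficiency comparison is univariate and local, and assumes that $K$ describes the covariance of the effects. We do not know the smallest loss of variance compatible with (2).

Linear covariate effects can be handled by inversion. Intersect $C$ with an acceptance region for association with the covariates. Then reject only if no coefficient vector gives residual scores in the intersection. With exchangeable errors, Theorem 1 applied at the true coefficients proves validity. The power and computation of this procedure remain to be studied.

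## Appendix A: Proofs of Proposition 1 and Theorem 1

We use two published inequalities for the standard Gaussian measure $\gamma$, a symmetric convex set $C$ and a symmetric slab $B$.

- $\gamma(C\cap B)\ge\gamma(C)\gamma(B)$ (Šidák, 1967).
- If $\gamma(C)=\gamma(B)$, then $\gamma(yC)\ge\gamma(yB)$ for $y\ge1$ (Latała and Oleszkiewicz, 1999).

We also use the fact that $e^{x^2/2}\bar\Phi(x)$ is decreasing. The standard normal density is written $\varphi$.

### Proof of Proposition 1

Let $\alpha=P(Z\notin C)$. If $\alpha=0$, then $C$ is the whole space. Otherwise write $\alpha=2\bar\Phi(z)$ with $z\ge z_0$. The gauge $N(w)=\inf\{y>0:w\in yC\}$ is a seminorm. It vanishes on matrices with equal rows and is at least one outside $C$. Boundaries of convex sets are null, so the second inequality above gives

$$P\{N(Z)\ge y\}\le2\bar\Phi(yz)\le\alpha\,e^{-(y^2-1)z^2/2},\qquad y\ge1.\tag{A1}$$

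Applying the first inequality successively to the $nL$ coordinate slabs gives

$$P\{N(W)\ge1+\epsilon\}\le P\{N(Z)\ge1+\epsilon\}\le\alpha e^{-\epsilon z^2}.\tag{A2}$$

Next, fix a matrix $r$ with $\Delta(r)\le\delta$. Centering its columns does not change $N(r_\pi)$. By Rado (1952), a vector majorized by another is a convex combination of permutations of the latter. Hence the centered $r$ is a convex combination of matrices with one nonzero column, that column being a permutation of $\delta m$.

If that column is the $l$th, then such a matrix with uniformly permuted rows has the law of $\delta E(Z\mid\text{ranks in column }l)$. Jensen's inequality and (A1) yield

$$E\{N(r_\pi)-\delta x\}_+\le\delta E\{N(Z)-x\}_+\le\delta\alpha\,\frac{e^{-(x^2-1)z^2/2}}{xz^2}.$$

By Markov's inequality,

$$P\{N(r_\pi)\ge(x+1)\delta\}\le\alpha\,\frac{e^{-(x^2-1)z^2/2}}{xz^2}.\tag{A3}$$

Let $w$ be a rearrangement of the rows of $W$ minimizing $\Delta(q-w)$, and take $\pi$ independent of $W$. Then $w_\pi$ has the law of $W$. The event $\mathcal E=\{\Delta(q-w)\le\delta\}$ is independent of $\pi$. Its failure therefore enters as a factor rather than an additive error, which allows arbitrarily small $\alpha$:

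$$\begin{aligned}(1-\eta)P\{N(s_\pi)\ge1\}&\le P\{N(q_\pi)\ge1+\epsilon+(x+1)\delta,\ \mathcal E\}\\&\le P\{N(w_\pi)\ge1+\epsilon\}+P\{N((q-w)_\pi)\ge(x+1)\delta,\ \mathcal E\}.\end{aligned}$$

Apply (A2) to the first term, and (A3) conditionally on $w$ to the second. The left side of (5) decreases in $z_0$, so the sum is at most $(1-\eta)\alpha$. ∎

### Proof of Theorem 1

For $j\le n/2$, the $j$ largest entries of $m$ sum to at least $j/\sqrt\pi$. To see this, compare them with the maxima of $j$ disjoint pairs of normal variables. By symmetry, the sums for $j$ and $n-j$ agree. It follows that

$$\Delta(r)\le2\sqrt\pi\,L\max_{i,l}|r_{il}|.\tag{A4}$$

For $0<\theta<1/2$ put $J(u)=\Phi^{-1}\{\theta+(1-2\theta)u\}$. We realize $W$ by applying $J$ to independent uniform variables, with $t=\Phi^{-1}(1-\theta)$. Concavity of $\varphi\circ\Phi^{-1}$ gives

$$\varphi\{\Phi^{-1}(p)\}\ge\sqrt{2/\pi}\,\min(p,1-p).\tag{A5}$$

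*One phenotype.* Take $\theta=k/(n+2k)$, $u_i=(i-1/2)/n$ and $q_i=J(u_i)$. Put

$$j_i=k+n\min(u_i,1-u_i),\qquad h_i=(10j_i\log n)^{1/2}.$$

For large $n$ we have $h_i\le j_i/2$ for all $i$. The binomial count of uniform variables below $u_i\pm h_i/n$ has variance at most $2j_i$. Bernstein's inequality therefore gives, for the uniform order statistics,

$$P\{n|U_{(i)}-u_i|>h_i\}\le2\exp\{-h_i^2/(5j_i)\}=2n^{-2}.$$

By (A5), $J'\le\sqrt{2\pi}\,n/j_i$ within distance $h_i/n$ of $u_i$. Thus, with probability at least $1-2/n$,

$$\max_i|J(U_{(i)})-q_i|\le(20\pi\log n/k)^{1/2}.$$

By (A4), we may take $\delta=O(n^{-1/3}\log^{1/2}n)$ and $\eta=2/n$.

Choose $z_0=\Phi^{-1}(3/4)$, so that $z_0^2>0.45$. Choose $\epsilon=n^{-1/2}$ and $x^2=1+5\log n$. The left side of (5) is then at most $1-0.3n^{-1/2}+O(1/n)$, so (5) holds for large $n$. The divisor is $1+O(n^{-1/3}\log n)$.

For each of the finitely many remaining $n$, the matrix $W$ is bounded. We can take $\eta=0$, a finite $\delta$, $\epsilon=1$ and $x=3$. Enlarging the divisor preserves (2), so one constant $c$ works for all $n$.

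The function $J^2$ has total variation $2t^2=O(\log n)$. Hence

$$\frac1n\sum_iq_i^2=1-\frac{2t\varphi(t)}{1-2\theta}+O\Big(\frac{\log n}n\Big)=1+O(n^{-1/3}\log n).$$

Since $\theta\to0$, the empirical law of the scores converges to $N(0,1)$. The same Riemann-sum bound shows that its fourth moment converges too.

*Several phenotypes.* We use Theorem 1.1 of García Trillos and Slepčev (2015), which builds on the matching theorems of Leighton, Shor and Yukich. It implies the following for $L\geq 2$. With probability $1-O(1/n)$, the empirical law of $n$ uniform points in $(0,1)^L$ is within $\infty$-Wasserstein distance $\ell_n=C_Ln^{-1/L}\log n$ of the uniform law.

Fix one such configuration $u_1,\dots,u_n$. By the triangle inequality and Birkhoff's theorem, a new sample can be matched to it within distance $2\ell_n$, with probability $1-O(1/n)$.

Take $\theta=n^{-1/(2L)}/4$ and set $q_i=J(u_i)$ coordinatewise. By (A5), $J$ is $O(1/\theta)$-Lipschitz, so we may take $\delta=O(n^{-1/(2L)}\log n)$. The choices of $\epsilon$ and $x$ above give the divisor $1+O(n^{-1/(2L)}\log^{3/2}n)$. Small $n$ is treated as before.

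Finally, the empirical law of the $q_i$ is within $\infty$-Wasserstein distance $O(\ell_n/\theta)$ of the truncated normal law. This gives weak convergence, and a second moment of $L+O(t\ell_n/\theta+\theta\log n)$. ∎

## Appendix B: Proof of Theorem 2

Write $X=\varepsilon_1-x_0$, and let $f$ and $F$ now refer to $X$. Translation does not change $b$. We may assume that $b$ and $EX^4$ are finite.

For $z\ge0$ define $R(z)$ by $P\{|X|>R(z)\}=2\bar\Phi(z)$. Then $R(0)=0$ and $R'=2\varphi/\{f(R)+f(-R)\}$. Let $\nu$ be the probability measure $(1+z^2)\varphi(z)\,dz$ on $(0,\infty)$. We bound both factors in terms of $\int\log R'\,d\nu$. The use of Jensen's inequality on a quantile derivative follows the first-order proof of Gastwirth and Wolff (1968).

**Step 1: Folding the distribution.** Put

$$u=2\bar\Phi(z),\qquad u_1=P\{X>R(z)\},\qquad u_2=P\{X<-R(z)\},\qquad p_j=\frac{du_j}{du}.$$

Thus $u_1+u_2=u$, $p_j>0$ and $p_1+p_2=1$. Define $\omega$ on $(0,1)$ by

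$$\omega\{\Phi(x)\}=\frac{\varphi(x)}{\sqrt{1+x^2}}.$$

It satisfies $\omega(t)=\omega(1-t)$, and it lies between two positive multiples of $\min(t,1-t)$.

Since $T'=f/\varphi(T)$, we have $b=\frac12\int f^3/\omega(F)^2$. Splitting the integral at zero and changing variables gives

$$b=\int\frac{\Lambda}{R'^2}\,d\nu,\qquad \Lambda=\sum_{j=1}^2p_j\left\{\frac{2p_j\,\omega(u/2)}{\omega(u_j)}\right\}^2.\tag{B1}$$

The term with $p_j\ge1/2$ shows that $\Lambda$ is bounded below by a positive constant. Hence $\int R'^{-2}d\nu<\infty$, and the negative part of $\log R'$ is $\nu$-integrable.

**Step 2: The variance.** For a standard normal $Z_1$, the variable $R(|Z_1|)$ has the law of $|X|$. Integration by parts gives

$$\operatorname{Cov}\{R(|Z_1|)^2,Z_1^2\}=2\int_0^\infty\frac{R(z)}z\,R'(z)\;2z^2\varphi(z)\,dz .$$

Apply Jensen's inequality for the probability density $2z^2\varphi$, and use $\log\{R(z)/z\}\ge z^{-1}\int_0^z\log R'$. Since $\int_y^\infty z\varphi(z)\,dz=\varphi(y)$, the covariance is at least $2\exp(2\int\log R'\,d\nu)$. As $\operatorname{Var}(Z_1^2)=2$, the Cauchy–Schwarz inequality gives

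$$\operatorname{Var}(X^2)\ge2\exp\Big(4\int\log R'\,d\nu\Big).$$

In particular, $\log R'$ is integrable. Jensen's inequality in (B1) now yields

$$b^2\operatorname{Var}(X^2)\ge2\exp\Big(2\int\log\Lambda\,d\nu\Big).\tag{B2}$$

For symmetric $f$ we have $\Lambda=1$. In general $\Lambda$ can fall below one, and we must control its logarithmic average.

**Step 3: The effect of asymmetry.** Define

$$I(u)=\int_0^u\sum_jp_j\log(2p_j),\qquad \Xi(t)=\int_0^t\log\omega,\qquad B(u)=\Xi(u_1)+\Xi(u_2)-2\Xi(u/2).$$

The function $I$ is nonnegative and nondecreasing. We have $B(0)=0$, and $B(1)=0$ by the symmetry of $\omega$. Concavity of the logarithm gives $\frac12\log\Lambda\ge I'(u)-B'(u)$.

In the variable $u$, the measure $\nu$ has density $\frac12+\int_0^{z}y\,dy$. By Fubini's theorem,

$$\frac12\int\log\Lambda\,d\nu\ \ge\ \frac12I(1)+\int_0^\infty y\,(I-B)\{2\bar\Phi(y)\}\,dy.\tag{B3}$$

The interchange is justified because the density is $O\{1+\log(1/u)\}$, $u_j\le u$, and $\log\omega$ has only logarithmic singularities.

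Let $\kappa(u)=\sup_{0<t<u}\{t\omega'(t)/\omega(t)-1\}_+$. Then $t\mapsto\{1+\kappa(u)\}\,t\log t-\Xi(t)$ is convex on $[0,u]$. Consequently

$$B(u)\le\{1+\kappa(u)\}\sum_ju_j\log\frac{2u_j}u\le\{1+\kappa(u)\}I(u).$$

The last step is Jensen's inequality for $p\log(2p)$, since $u_j/u$ is the average of $p_j$ over $(0,u)$. Substituting in (B3) and using $I(u)\le I(1)$ gives

$$\frac12\int\log\Lambda\,d\nu\ \ge\ I(1)\Big[\frac12-\int_0^\infty y\,\kappa\{2\bar\Phi(y)\}\,dy\Big].\tag{B4}$$

**Step 4: The bracket is positive.** At $t=\bar\Phi(x)$, differentiation gives

$$\frac{t\omega'(t)}{\omega(t)}=\frac{\bar\Phi(x)}{\varphi(x)}\cdot\frac{x(2+x^2)}{1+x^2}.$$

This is nonpositive for $x\le0$. For $0\le x\le1/2$ it is at most $2x\sqrt{\pi/2}<1.26$. For $x>0$, the classical continued-fraction bound $\bar\Phi(x)/\varphi(x)\le(x^2+2)/(x^3+3x)$ gives

$$\frac{t\omega'(t)}{\omega(t)}-1\le\frac1{(x^2+1)(x^2+3)}.$$

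The right side is below $0.26$ when $x\ge1/2$. Hence $\kappa\le0.26$ everywhere.

If $y^2>2\log2$ and $\bar\Phi(x)\le2\bar\Phi(y)$, then $x\ge(y^2-2\log2)^{1/2}$, because $e^{x^2/2}\bar\Phi(x)$ is decreasing. Splitting the integral at $y^2=2\log2$, we obtain

$$\int_0^\infty y\,\kappa\{2\bar\Phi(y)\}\,dy\le0.26\log2+\frac12\int_0^\infty\frac{dr}{(r+1)(r+3)}=0.26\log2+\frac{\log3}4<0.46 .$$

Together, (B2) and (B4) prove the inequality.

Equality forces $I(1)=0$, so $f$ is symmetric and $\Lambda=1$. It also forces equality in Jensen's inequality for (B1), so $R'$ is constant. Thus $X$ is a centered normal variable. Conversely, $N(0,\sigma^2)$ has $b=\sigma^{-2}$ and $\operatorname{Var}(X^2)=2\sigma^4$. ∎

## Appendix C: Proof of Theorem 3

Constants $C$ do not depend on $n$ or $K$. We may pass to subsequences along which $D$ converges. Put $Z_i=T(\varepsilon_i)$, so that $Z$ is standard normal.

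**Step 1: The score for $\tau$.** The density of $Y$ is $\prod_if(y_i)$ convolved with $N(0,\tau K)$. The product has integrable second derivatives. The heat equation therefore gives, for bounded $V$,

$$\partial_\tau E_\tau V(Y)=E\{\dot\ell(\varepsilon)V(\varepsilon+\mu)\},\tag{C1}$$

where

$$\dot\ell=\frac12\sum_{i\ne j}K_{ij}\frac{f'}f(\varepsilon_i)\frac{f'}f(\varepsilon_j)+\frac12\sum_iK_{ii}\frac{f''}f(\varepsilon_i).$$

Regularity implies $E\dot\ell=0$ and $E\dot\ell^2\le C$.

Let $u=1-F(x)$. By Cauchy–Schwarz, $|f'(x)|\le\int_x^\infty|f''|\le Cu^{1/2}$. Hence $f(x)^2\le2\int_x^\infty f|f'|\le Cu^{3/2}$. The analogous bounds hold in the left tail. It follows that $Tf$, $T^2f'$ and $Tf^2/\varphi(T)$ vanish at both ends. Integrating by parts,

$$-\int Tf'=\sqrt a,\qquad \frac12\int T^2f''=-\int\frac{T}{\varphi(T)}\Big(\frac{f^2}2\Big)'=\frac12\int(1+T^2)T'^2f=b.$$

By independence, $E(\dot\ell\,Z^TKZ)=a(1-D)+bD$.

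**Step 2: Replacing ranks by $Z$.** Work under the null hypothesis. Let $H$ be the centering projection and put $K'=K-(\operatorname{tr}K)H/(n-1)$. Then $K'\mathbf 1=0$, $\operatorname{tr}K'=0$ and $\sum K_{ij}'^2\le1$. Let $w$ be the sorted vector $Z$, which is independent of $\pi$. With $x=s-w$ and $y=s+w$,

$$Q-Z^TKZ=x_\pi^TK'y_\pi+\frac{\operatorname{tr}K}{n-1}\big(|s|^2-|HZ|^2\big).\tag{C2}$$

Write $\|x\|_4^4=n^{-1}\sum x_i^4$. Given $w$, the moment $E\{x_{\pi(i)}y_{\pi(j)}x_{\pi(k)}y_{\pi(l)}\}$ depends only on which indices coincide. By Hölder's inequality it is bounded by $\|x\|_4^2\|y\|_4^2$. By inclusion–exclusion, it is a linear combination of indicators that the indices are constant on the blocks of a partition. The coefficients are bounded by $C\|x\|_4^2\|y\|_4^2$.

Now sum against $K'_{ij}K'_{kl}$. Partitions with a singleton block contribute zero, and so does $\{ij\mid kl\}$. Each of the three remaining sums is at most one. Therefore

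$$E\{(x_\pi^TK'y_\pi)^2\mid w\}\le C\|x\|_4^2\|y\|_4^2 .$$

The quantity $\|x\|_4$ is the 4-Wasserstein distance between the empirical laws of $s$ and $Z$. Both converge to $N(0,1)$ in that distance. Since $E\|w\|_4^8$ is bounded, the first term of (C2) tends to zero in $L^2$.

The second term has variance $2(\operatorname{tr}K)^2/(n-1)$. By Theorem 1, its mean is $O(n^{-1/3}\log n\,\operatorname{tr}K)$.

**Step 3: Proof of (a).** Step 2 gives $\operatorname{Var}(Q-Z^TKZ)\to0$, while $\operatorname{Var}(Z^TKZ)=2$. By Step 1, the efficacy of $Q$ is $e_Q+o(1)$.

For SKAT, $E_\tau Y^TKY=\operatorname{tr}K+\tau$, and the null variance is $2(1-D+vD)$. The weighted arithmetic–geometric mean inequality gives

$$\frac{e_Q}{e_{\rm SKAT}}=\{a(1-D)+bD\}(1-D+vD)^{1/2}\ge a^{1-D}(b\sqrt v)^D.$$

We have $a\ge1$ by the Chernoff–Savage inequality and $b\sqrt v\ge1$ by Theorem 2. Both are strict for nonnormal $f$. This proves (a).

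For the statement about deleting the diagonal, the variance formula for a linear permutation statistic gives

$$\operatorname{Var}\sum_iK_{ii}(s_{\pi(i)}^2-Z_i^2)\le CE\|x\|_4^2\|y\|_4^2+2(\operatorname{tr}K)^2/n\to0.$$

The off-diagonal part of $Q$ can thus be replaced by that of $Z^TKZ$. The latter has variance $2(1-D)$ and covariance $a(1-D)$ with $\dot\ell$.

**Step 4: Contiguity.** From now on $\lambda=\|K\|_{\rm op}\to0$. We use the central limit theorem of Bhansali et al. (2007). A standardized quadratic form in independent, identically distributed centered variables, with finite fourth moment and nonconstant square, is asymptotically normal if the operator norm of its matrix is negligible relative to the Frobenius norm. For a zero diagonal, approximation in $L^2$ shows that second moments suffice.

This theorem applies to the first sum in $\dot\ell$, and Lindeberg's theorem applies to the second. Each sum has a centered, possibly degenerate, normal limit and is bounded in $L^2$. Hence $\limsup_nE(\dot\ell-x)_+\le Ce^{-x^2/C}$ for $x\geq 1$.

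For any event $\mathcal A$, (C1) gives $\partial_\tau P_\tau(\mathcal A)\le xP_\tau(\mathcal A)+E(\dot\ell-x)_+$. By Grönwall's inequality,

$$\limsup_nP_\tau(\mathcal A_n)\le e^{x\tau}\Big\{\limsup_nP_0(\mathcal A_n)+Ce^{-x^2/C}\Big\}.\tag{C3}$$

Taking $x$ large shows that events of sufficiently small null probability have small probability under the alternative.

**Step 5: The shift under the alternative.** For $g,h\in L^2(f)$ with mean zero, define

$$V_{g,h}(Y)=\sum_{i\ne j}K_{ij}g(Y_i)g(Y_j)+\sum_iK_{ii}h(Y_i).$$

We claim that

$$V_{g,h}(\varepsilon+\mu)=V_{g,h}(\varepsilon)+\tau\Big\{(1-D)\Big(\int gf'\Big)^2+\frac D2\int hf''\Big\}+o_P(1).\tag{C4}$$

First let $g$ and $h$ be bounded, with three bounded derivatives. Put $\bar g(t)=Eg(\varepsilon_1+t)$, and define $\bar h$ likewise. We use $K_{ii}\le\lambda$ and the Gaussian Poincaré inequality $\operatorname{Var}\psi(\mu)\le\tau\lambda E|\nabla\psi|^2$.

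*The diagonal sum.* Given $\mu$, the change in this sum has variance at most $C\sum K_{ii}^2\mu_i^2$, whose expectation is $O(\lambda)$. Its conditional mean is $\sum K_{ii}\bar h(\mu_i)$. This has variance $O(\lambda)$ by the Poincaré inequality. By Taylor's theorem, its expectation is $\tau D\bar h''(0)/2+O(\lambda^{1/2})$.

*The off-diagonal sum.* Let $K_0$ be $K$ with its diagonal deleted, so that $\|K_0\|_{\rm op}\le\lambda$. Write $g(\varepsilon_i+\mu_i)=\xi_i+\zeta_i$, where $\zeta_i=\bar g(\mu_i)$. Given $\mu$, the $\xi_i$ are independent, bounded and centered, and $|\xi_i-g(\varepsilon_i)|\le C|\mu_i|$. Terms for different unordered pairs are orthogonal, so

$$E\{\xi^TK_0\xi-g(\varepsilon)^TK_0g(\varepsilon)\}^2\le C\sum_{i\ne j}K_{ij}^2E(\mu_i^2+\mu_j^2)=O(\lambda).$$

Next, $|E\zeta_i|\le CK_{ii}$, so $|E\zeta|\le C$. The Poincaré inequality gives $\operatorname{Cov}(\zeta)\preceq C\lambda I$. Thus $E|K_0\zeta|^2=O(\lambda)$. It follows that $E(\xi^TK_0\zeta)^2=O(\lambda)$. A further use of the Poincaré inequality gives $\operatorname{Var}(\zeta^TK_0\zeta)=O(\lambda^2)$.

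It remains to find $E\zeta^TK_0\zeta$. With $\mu'$ an independent copy of $\mu$, Gaussian interpolation gives

$$\operatorname{Cov}(\zeta_i,\zeta_j)=\tau K_{ij}\int_0^1E\,\bar g'(\mu_i)\,\bar g'\big(r\mu_j+\sqrt{1-r^2}\,\mu_j'\big)\,dr=\tau K_{ij}\{\bar g'(0)^2+O(\lambda^{1/2})\}.$$

Also $(E\zeta)^TK_0E\zeta=O(\lambda)$. Hence $E\zeta^TK_0\zeta=\tau(1-D)\bar g'(0)^2+o(1)$. Since $\bar g'(0)=-\int gf'$ and $\bar h''(0)=\int hf''$, this proves (C4) for smooth functions.

Such functions are dense in the centered part of $L^2(f)$. Under the null hypothesis, $V_{g,h}$ is $L^2$-continuous in $(g,h)$, uniformly in $n$. The two integrals in (C4) are continuous by regularity. Inequality (C3) transfers the approximation to the alternative, which proves (C4) in general.

**Step 6: Proof of (b).** Under the trace condition, (C2) tends to zero in null probability. By (C3), $Q=\operatorname{tr}K+V_{T,T^2-1}(Y)+o_P(1)$ under the alternative as well. Step 1 and (C4) then give

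$$Q=Z^TKZ+\tau\{a(1-D)+bD\}+o_P(1).$$

Here $Z^TKZ-\operatorname{tr}K\Rightarrow N(0,2)$, and the Gaussian critical value is $\operatorname{tr}K+\sqrt2\,\Phi^{-1}(1-\alpha)+o(1)$. This gives the power of $Q$. No moment of $f$ has been used in deriving it.

For SKAT, take $g(y)=y$ and $h(y)=y^2-1$ in (C4). This yields $Y^TKY=\varepsilon^TK\varepsilon+\tau+o_P(1)$. By the central limit theorem of Step 4, $\varepsilon^TK\varepsilon-\operatorname{tr}K$ is asymptotically normal with variance $2(1-D+vD)$. The stated power follows. ∎
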